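# Two wavelet norms determine a signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirn and Little proved that the $L^2$ norms of the wavelet coefficients of a signal are equivalent to its power spectrum, so their approach to multi-reference alignment ends at a phase retrieval problem. We ask how many exponents $p$ are needed before the $L^p$ norms determine the signal itself. For Cauchy wavelets the answer is exactly two. No single exponent suffices, even with all scales. Any two exponents, at dyadic scales, determine every compactly supported real signal up to translation, reflection and sign. For nonnegative signals we prove a logarithmic stability estimate and show that a logarithm is unavoidable. Two exponents also suffice for all but countably many Morlet wavelets, and the result extends to signals of nonzero mean in higher dimensions. For a generically chirped Cauchy wavelet, one exponent $p\neq2$ is enough.

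**Keywords:** wavelet invariants, phase retrieval, method of invariants, wavelet scattering transform, multi-reference alignment

## 1. Introduction

Multi-reference alignment (MRA) is the problem of estimating a signal from noisy copies whose positions are unknown. Hirn and Little [1] introduced a version in which the scales are unknown too.

**Model 1 (Noisy dilation MRA).** A real, compactly supported $f\in L^2(\mathbb R)$ is observed through $M$ independent samples
$$y_j(x)=L_{\tau_j}f(x-t_j)+\varepsilon_j(x),\qquad L_\tau f(x)=(1-\tau)^{-1}f\big(x/(1-\tau)\big),$$
supported in $[-\frac12,\frac12]$. The pairs $(t_j,\tau_j)$ are identically distributed with $|\tau_j|\le\frac12$, and $\varepsilon_j$ is independent Gaussian white noise of variance $\sigma^2$.

Their method averages the *wavelet invariants* $\|y_j*\psi_\lambda\|_2^2$. These ignore translations, and a dilation merely rescales $\lambda$. However, they carry exactly the information in the power spectrum [1, Theorem 2.4], and up to $2^{n-2}$ essentially different signals of length $n$ can share a power spectrum [2]. We ask whether the missing information can be obtained by changing only the exponent.

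**Definition 1.1.** For $1\le p<\infty$ and $\lambda>0$, put $\psi_\lambda(x)=\lambda^{1/p}\psi(\lambda x)$. The *$L^p$ wavelet invariants* of $f$ are
$$(S_pf)(\lambda)=\|f*\psi_\lambda\|_p^p=\int\Big|\int\psi(x-\lambda y)\,df(y)\Big|^p dx .$$

Thus $S_2$ is the representation of [1], and $S_1$ is the first layer of the nonwindowed scattering transform [3]. Every $S_p$ is invariant to translation and sign, and also to reflection when $\widehat\psi$ is real.

We prove the following for compactly supported real signals.

- For Cauchy wavelets, any two exponents determine the signal up to these symmetries (Theorem 3.1), and one exponent never does for all signals (Theorem 3.3).
- A generic chirp in the wavelet makes one exponent $p\ne2$ sufficient and removes the reflection ambiguity (Theorem 3.4).
- For probability measures, an error $\delta$ in the dyadic invariants causes a Wasserstein error $O((\log\frac1\delta)^{-1/3})$ (Theorem 3.5).
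- Two exponents suffice for generic Morlet wavelets, the family used in [1], and for directional wavelets on $\mathbb R^d$ when the signal has nonzero mean (Theorems 4.1 and 4.3).

The one-dimensional uniqueness theorems make no genericity assumption on the signal and no assumption on the zeros of $\widehat f$.

### 1.1 Notation

A *signal* is a nonzero real measure $f$ with $\int e^{c|y|}d|f|(y)<\infty$ for some $c>0$. Functions are identified with densities, and $\widehat f(\omega)=\int e^{-i\omega y}df(y)$. We write $f\sim g$ if $g=\pm f(\pm\,\cdot-t)$ for some $t$ and some choice of the two signs. Throughout, $q=p/2$, $D$ is differentiation, and $(s)_n=s(s+1)\cdots(s+n-1)$. The symbol $p'$ denotes a second exponent in $[1,\infty)$, not the conjugate of $p$.

## 2. $L^p$ wavelet invariants and completeness

Section 2.1 reviews earlier work. Section 2.2 reduces uniqueness to a condition on the wavelet alone.

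**Definition 2.1.** A set of exponents is *complete* for $\psi$ if $f\sim g$ whenever two signals satisfy $S_pf(\lambda_i)=S_pg(\lambda_i)$, for each $p$ in the set, along some sequence $\lambda_i\to0$.

In particular, the dyadic scales $\lambda_i=2^{-i}$ may be used.

### 2.1 Motivation and related work

The pair $(S_1,S_2)$ appears among the features used for quantum chemistry [4] and texture synthesis [5]. Chua, Hirn and Little [6] study the boundedness and deformation stability of $L^p$ scattering norms for $1\le p\le2$. The limit of $S_1f(\lambda)$ as $\lambda\to0$ is $\|\psi\|_1|\int f|$; see [7]. We know of no published completeness theorem for norms of a single wavelet layer.

The closest uniqueness results concern wavelet phase retrieval. Mallat and Waldspurger [8] treat Cauchy wavelets. Alaifari, Daubechies, Grohs and Thakur [9] treat real signals of exponential decay. Führ [10] constructs wavelets that do phase retrieval on all of $L^2(\mathbb R^d)$. All of these use $|f*\psi_\lambda(x)|$ as a function of position, whereas we keep two numbers per scale.

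For Model 1, later work fully unbiases the power spectrum [11]. It then recovers the phase by passing to the bispectrum, a function of two frequencies [12].

Our proofs use several known devices. Recovering a compactly supported signal from Taylor coefficients at frequency zero is familiar for the bispectrum [13]. Taking a fractional power of a zero-free holomorphic function is a classical Hardy space argument. Appendix C uses maximal terms, as in Wiman–Valiron theory, and passes from moments to Wasserstein distance as in [14]. Section 4.3 uses elimination theory, as in finite-dimensional phase retrieval [15].

### 2.2 Coarse scale expansion

The Laplace transform of a signal is analytic in a strip around the imaginary axis. Near zero,
$$F(z):=\int e^{-zy}df(y)=c\,z^me^{K(z)},\tag{1}$$
where $c\ne0$ is real, $m\geq 0$, and $K$ is a real power series with $K(0)=0$. We always translate $f$ so that $K$ has no linear term.

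Given a smooth $\phi$ and a polynomial $P$, put $r_P=P(D)\phi/\phi$. Let $\mathbb E_p$ denote the average against $|\phi|^p/\|\phi\|_p^p$. We call $\phi$ *$p$-regular* if:

- $\phi\neq0$ almost everywhere;
- $\phi$ and all its derivatives lie in $L^p$;
- either $p$ is an even integer, or every $r_P$ has finite moments of all orders under $\mathbb E_p$.

For such $\phi$, define a formal power series in the coefficients of $K$ by
$$\Phi_p(K)=\sum_{k,l\ge0}\binom qk\binom ql\,\mathbb E_p\big[r_W^k\,\overline{r_W}^{\,l}\big],\qquad W=e^K-1 .$$
It begins $1+p\,a_p(K)+\frac p2b_p(K,K)+\cdots$, where
$$a_p(P)=\operatorname{Re}\mathbb E_p[r_P],\qquad b_p(P,Q)=\operatorname{Re}\mathbb E_p\big[r_{PQ}+(q-1)r_Pr_Q+q\,r_P\overline{r_Q}\big].\tag{2}$$
We abbreviate $a_p[N]=a_p(z^N)$ and $b_p[j,n]=b_p(z^j,z^n)$. The next two lemmas are proved in Appendix A. They also hold on $\mathbb R^d$ with $m=0$.

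**Lemma 2.2.** Assume (1) and that $\phi=\psi^{(m)}$ is $p$-regular. As $\lambda\to0$, $S_pf(\lambda)$ has the asymptotic expansion
$$|c|^p\|\phi\|_p^p\,\lambda^{mp}\,\Phi_p(K(\lambda z)).$$

**Lemma 2.3.** Let $\phi$ be $p$-regular with $\phi(-x)=\pm\overline{\phi(x)}$. Let $K,K'$ be real series without constant or linear terms, with $K'\notin\{K(z),K(-z)\}$. Write
$$K=E+\Delta+U+V,\qquad K'=E+U-V,\tag{3}$$
with $E,\Delta$ even and $U,V$ odd. Let $\ell,j,n$ be the orders of vanishing of $\Delta,U,V$, and let subscripts denote homogeneous parts. Then $N=\min(\ell,j+n)$ is finite. The coefficient of $\lambda^N$ in $\Phi_p(K(\lambda z))-\Phi_p(K'(\lambda z))$ is $p$ times
$$\begin{cases}a_p(\Delta_N),\ \text{ where }\Delta_N\ne0,&N<j+n,\\ a_p(\Delta_N)+2b_p(U_j,V_n),&N=j+n.\end{cases}\tag{4}$$

The second line of (4) explains the number two. For one exponent, a difference in the even cumulants can cancel a difference in the odd cumulants. The following condition prevents this from happening for two exponents at once.

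**Condition 2.4.** The function $\widehat\psi$ is real. For every $m\ge0$, $\phi=\psi^{(m)}$ is $p$-regular and $p'$-regular, and:

(i) $a_p[N]\neq0$ for all even $N\ge2$;

(ii) $a_p[j+n]\,b_{p'}[j,n]\ne a_{p'}[j+n]\,b_p[j,n]$ for all odd $j,n\ge3$.

**Proposition 2.5.** Under Condition 2.4, $\{p,p'\}$ is complete for $\psi$.

*Proof.* If the invariants of $f$ and $g$ agree along $\lambda_i\to0$, their asymptotic expansions coincide. By Lemma 2.2 the two signals have the same $m$ and $|c|$, and their series $K,K'$ give the same $\Phi_p$ and $\Phi_{p'}$.

Suppose $K'\notin\{K(z),K(-z)\}$. Then (4) vanishes for both exponents. The first case of (4) contradicts (i). The second contradicts (ii), because $U_j$ and $V_n$ are nonzero. Hence the Laplace transform of $g$ equals $\pm F(\pm z)$ near zero, and therefore on the imaginary axis. $\square$

**Remark 2.6.** Exponential decay cannot be replaced by Schwartz decay. Take $f$ real and even with $\widehat f\in C_c^\infty(\mathbb R\setminus\{0\})$. Its Hilbert transform is an odd Schwartz function. The two have the same $S_p$, for all $p$, whenever $\widehat\psi$ vanishes on $(-\infty,0)$.

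## 3. Completeness for Cauchy wavelets

In this section $\psi$ is the Cauchy wavelet of order $\alpha>1$:
$$\psi(x)=(1-ix)^{-\alpha},\qquad\widehat\psi(\omega)=\frac{2\pi}{\Gamma(\alpha)}\omega^{\alpha-1}e^{-\omega}\mathbf 1(\omega>0).$$

### 3.1 Results for two exponents

**Theorem 3.1.** Every pair of distinct exponents is complete for every Cauchy wavelet.

*Proof.* Up to a constant, $\psi^{(m)}$ is $\phi=(1-ix)^{-\zeta}$ with $\zeta=\alpha+m$. For later use we first allow complex $\zeta$ with $\operatorname{Re}\zeta>1$. The ratios
$$r_{z^n}=i^n(\zeta)_n(1-ix)^{-n}$$
are bounded, so $\phi$ is regular for every exponent. Plancherel's theorem gives Cauchy's beta integral
$$\int(1-ix)^{-s}(1+ix)^{-t}dx=\frac{2\pi\,\Gamma(s+t-1)}{2^{s+t-1}\Gamma(s)\Gamma(t)},\qquad \operatorname{Re}s,\ \operatorname{Re}t>\tfrac12 .$$
Put $\beta=q\zeta$ and $\gamma_N=2^{-N}(2\operatorname{Re}\beta-1)_N>0$. Since $|\phi|^p=(1-ix)^{-\beta}(1+ix)^{-\bar\beta}$,
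$$\mathbb E_p\big[(1-ix)^{-j}(1+ix)^{-n}\big]=\frac{\gamma_{j+n}}{(\beta)_j(\bar\beta)_n},\qquad a_p[N]=\gamma_N\operatorname{Re}\frac{i^N(\zeta)_N}{(\beta)_N}.\tag{5}$$

Now let $\zeta$ be real. Then (5) gives Condition 2.4(i) for every exponent. For odd $j,n\geq3$ and $N=j+n$, equation (2) gives
$$b_p[j,n]=i^N\gamma_N\left(\frac{(\zeta)_N}{(\beta)_N}+(q-1)\frac{(\zeta)_j(\zeta)_n}{(\beta)_N}-q\frac{(\zeta)_j(\zeta)_n}{(\beta)_j(\beta)_n}\right).$$
Define $J(s)=(s)_N/((s)_j(s)_n)$ and $H(s)=s(J(s)-1)$. Then
$$\frac{b_p[j,n]}{a_p[N]}=\frac{J(\zeta)+q-1-qJ(q\zeta)}{J(\zeta)}=\frac{H(\zeta)-H(q\zeta)}{\zeta J(\zeta)}.\tag{6}$$
By the Chu–Vandermonde identity, $J(s)=\sum_{k\ge0}\binom jk\binom nk k!/(s)_k$. Therefore
$$H(s)=\sum_{k\ge1}\binom jk\binom nk\frac{k!}{(s+1)_{k-1}}.\tag{7}$$
Every term is nonincreasing for $s>0$, and the term $k=2$ is strictly decreasing. Thus (6) is strictly increasing in $p$, which is Condition 2.4(ii). $\square$

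For discrete signals, finitely many scales suffice, and they need not be coarse.

**Corollary 3.2.** Let $\alpha\ge2$ be an integer, and let $f,g$ be signals supported on $\{1,\dots,n\}$. If $S_2f=S_2g$ and $S_4f=S_4g$ at any $8\alpha n$ distinct scales, then $f\sim g$.

*Proof.* For $s>0$ and $\operatorname{Re}w>0$, define
$$C_sf(w)=\int(w+iy)^{-s}df(y)=\frac1{\Gamma(s)}\int_0^\infty\omega^{s-1}\widehat f(\omega)e^{-w\omega}d\omega .\tag{8}$$
Then
$$S_pf(\lambda)=\lambda^{1-\alpha p}\int|C_\alpha f(u+ix)|^pdx,\qquad u=1/\lambda.\tag{9}$$
Both $C_\alpha f$ and its square are linear combinations of $(w+il)^{-r}$ with $1\le l\le n$ and $1\le r\le2\alpha$. By Plancherel, the inner product of two such functions on $\operatorname{Re}w=u$ is a constant times $(2u+i(l-l'))^{1-r-r'}$.

For $p=2,4$, the integral in (9) is therefore a polynomial in $u$ of degree less than $8\alpha n$, divided by $\prod_{|l|<n}(2u+il)^{4\alpha-1}$. So the invariants agree at all scales, and Theorem 3.1 applies. $\square$

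### 3.2 Results for one exponent

The incompleteness of $S_2$ is shared by every other exponent. The next theorem is proved in Appendix B.

**Theorem 3.3.** For every $\alpha>1$ and $p\in[1,\infty)$, there are real, compactly supported $f_1\not\sim f_2$ in $L^2(\mathbb R)$ with $S_pf_1(\lambda)=S_pf_2(\lambda)$ for all $\lambda>0$.

Unlike $S_2$, however, the other invariants are sensitive to the phase of $\widehat\psi$. Consider the chirped wavelet obtained by multiplying $\widehat\psi$ by $e^{i\theta\log\omega}$.

**Theorem 3.4.** Fix $\alpha>1$ and $p\ne2$, and let $\psi(x)=(1-ix)^{-\alpha-i\theta}$. For all but countably many real $\theta$, the values of $S_pf$ along any sequence $\lambda_i\to0$ determine every signal up to translation and sign. If $\alpha$ and $p$ are algebraic, this holds for every transcendental $\theta$.

*Proof.* Use (5) with $\zeta=s+i\theta$ and $s=\alpha+m$. At $\theta=0$, the argument of $(\zeta)_N/(q\zeta)_N$ has derivative
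$$\sum_{k=0}^{N-1}\frac{k(1-q)}{(s+k)(qs+k)},$$
which is nonzero for $N\ge2$. Hence for every $N\geq2$, even or odd, $a_p[N]$ is a nonzero rational function of $\theta$. Its coefficients are algebraic if $\alpha$ and $p$ are. Exclude the zeros of these functions for all $m$ and $N$.

Two signals with equal invariants have the same $m$ and $|c|$. Suppose $K-K'$ had lowest term $\kappa z^N$ with $\kappa\neq0$. Then their series $\Phi_p$ would differ by $p\kappa\,a_p[N]\lambda^N+\cdots\ne0$. Thus $K=K'$. $\square$

For example, the dyadic $L^1$ norms for $\psi(x)=(1-ix)^{-2-i\pi}$ determine every signal up to translation and sign.

### 3.3 Stability

For probability measures, let $d(f,g)$ be the infimum of the Wasserstein distance $W_1(f,h)$ over translates and reflections $h$ of $g$. The next theorem is proved in Appendix C.

**Theorem 3.5.** Let $\psi$ be a Cauchy wavelet and $p\ne p'$. Let $f,g$ be probability measures on $[-\frac12,\frac12]$ whose invariants $S_p$ and $S_{p'}$ differ by at most $\delta\le\frac12$ at each $\lambda=2^{-i}$, $i\ge0$. Then
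$$d(f,g)\le C\big(\log\tfrac1\delta\big)^{-1/3},\qquad C=C(\alpha,p,p').$$
The exponent $1/3$ cannot be replaced by any number greater than $1$.

## 4. Completeness for other wavelets

### 4.1 Morlet wavelets

Up to normalization, the Morlet wavelet is $\psi(x)=e^{-x^2/2}(e^{i\xi x}-e^{-\xi^2/2})$, where $\xi>0$.

**Theorem 4.1.** Fix $p\ne p'$. For all but countably many $\xi$, the Morlet wavelet satisfies Condition 2.4, and so $\{p,p'\}$ is complete.

*Proof.* Fix $m$. Appendix D shows that $\psi^{(m)}$ is regular for every exponent, and that $a_p[N]$ and $b_p[j,n]$ are real analytic in $\xi\in(0,\infty)$. It also shows that, for even $N$ and odd $j,n\ge3$, as $\xi\to\infty$,
$$\frac{a_p[N]}{(i\xi)^N}\to1,\qquad \xi^4\frac{b_p[j,n]}{a_p[j+n]}\to\binom j2\binom n2\Big(2-\frac4p\Big).\tag{10}$$
So each of the countably many requirements in Condition 2.4 holds for large $\xi$. By analyticity, each fails only on a discrete set. $\square$

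### 4.2 Analytic wavelets

For the exponents $2$ and $4$, convexity replaces explicit computation.

**Proposition 4.2.** Suppose $\widehat\psi\not\equiv0$ is nonnegative, rapidly decreasing, and zero on $(-\infty,0)$. Then Condition 2.4 holds with $(p,p')=(2,4)$.

*Proof.* The function $\phi=\psi^{(m)}$ belongs to the Hardy space, so it is nonzero almost everywhere. Its derivatives lie in $L^2\cap L^\infty$. Plancherel's theorem gives $a_2[N]\ne0$ for even $N$, and $b_2[j,n]=0$ for odd $j,n$. It remains to show that $b_4[j,n]\ne0$ for odd $j,n\geq 3$.

Let $\nu$ be the probability measure on $\{\omega\in(0,\infty)^4:\omega_1+\omega_2=\omega_3+\omega_4\}$ with density proportional to $\prod_k|\widehat\phi(\omega_k)|$. Put $e_n=\omega_1^n+\omega_2^n-\omega_3^n-\omega_4^n$. Since $\widehat\phi$ has constant phase, (2) and symmetrization give
$$b_4[j,n]=i^{j+n}\int\omega_1^j(\omega_1^n+\omega_2^n-2\omega_3^n)\,d\nu=\frac{i^{j+n}}4\int e_je_n\,d\nu .$$
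By strict convexity, both $e_j$ and $e_n$ have the sign of $|\omega_1-\omega_2|-|\omega_3-\omega_4|$. The last integral is therefore positive. $\square$

### 4.3 Higher dimensions

For $d\geq2$ and $x=(x_1,x')\in\mathbb R^d$, let $\Psi_s(x)=\psi(x_1)e^{-s^2|x'|^2/2}$. When $\psi$ is a Morlet wavelet, this is the usual directional Morlet wavelet with slant $s$. For $R\in SO(d)$, define
$$S_pf(\lambda,R)=\int\Big|\int\Psi_s(x-\lambda Ry)\,df(y)\Big|^pdx .$$

**Theorem 4.3.** Let $\psi,p,p'$ satisfy Condition 2.4. For all but countably many $s>0$, the following holds. If $f,g$ are signals on $\mathbb R^d$ with $\int f\ne0$, and their invariants $S_p,S_{p'}$ agree for all $R$ along a sequence $\lambda_i\to0$, then $f\sim g$.

*Proof.* Letting $\lambda_i\to0$ gives $|\int g|=|\int f|$. Put $A=R^T\operatorname{diag}(1,s,\dots,s)$. After rescaling $x'$, Lemmas 2.2 and 2.3 apply with $\phi=\Psi_1$ and with $K\circ A$ in place of $K$.

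Let $\mathcal P_n$ be the space of complex homogeneous polynomials of degree $n$. In this proof only, extend $a_p$ and $b_p$ from real polynomials by complex linearity and bilinearity. Fix odd $j,n\geq3$ and nonzero $U\in\mathcal P_j$, $V\in\mathcal P_n$. Consider the linear system in $(\Delta,t)\in\mathcal P_{j+n}\times\mathbb C$,
$$a_r(\Delta\circ A)+2t\,b_r(U\circ A,V\circ A)=0,\qquad r\in\{p,p'\},\ R\in SO(d).\tag{11}$$

It has a nonzero solution exactly when all maximal minors vanish. This defines a Zariski closed set of triples $(s,[U],[V])$ in $\mathbb C\times\mathbb P(\mathcal P_j)\times\mathbb P(\mathcal P_n)$. Projection along projective factors preserves closedness, so its projection to $\mathbb C$ is either finite or all of $\mathbb C$.

At $s=0$, with $u=R^Te_1$, the system becomes
$$a_r[j+n]\,\Delta(u)+2t\,b_r[j,n]\,U(u)V(u)=0,$$
where the coefficients are those of $\psi$. By Condition 2.4(ii), $\Delta$ and $tUV$ vanish on the real unit sphere. Hence $\Delta=0$ and $t=0$, and the projection is finite.

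Likewise, by Condition 2.4(i), for even $N\geq2$ the map $\Delta\mapsto(a_p(\Delta\circ A))_R$ is injective on $\mathcal P_N$ at $s=0$. It is therefore injective for all but finitely many $s$.

Outside the union of these countably many finite sets, neither case of (4) can vanish for all $R$ and both exponents. We conclude as in Proposition 2.5. $\square$

## 5. Noisy dilation MRA model

The quartic invariant is a polynomial in the data, so its additive noise bias can be removed exactly. Fix $\lambda$ and, with the normalization of $\psi_\lambda$ belonging to each exponent, put
$$Y_j=y_j*\psi_\lambda,\qquad v=\mathbb E|\varepsilon_j*\psi_\lambda|^2,\qquad \tilde v=\mathbb E(\varepsilon_j*\psi_\lambda)^2 .$$
Define
$$\widetilde S_2=\frac1M\sum_j\int(|Y_j|^2-v),$$
$$\widetilde S_4=\frac1M\sum_j\int\Big(|Y_j|^4-4v|Y_j|^2-2\operatorname{Re}(\overline{\tilde v}\,Y_j^2)+2v^2+|\tilde v|^2\Big).$$

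**Corollary 5.1.** Assume Model 1 with $\sigma$ and the law of $\tau$ known, and let $\psi$ be as in Proposition 4.2. For $p=2,4$, $\widetilde S_p(\lambda)$ converges almost surely to $\mathbb E\,S_pf((1-\tau)\lambda)$. These limits at dyadic scales determine $f$ up to $\sim$.

*Proof.* Condition on $(t_j,\tau_j)$, and let $X$ be the noiseless part of $Y_j$. Gaussian moments give $\mathbb E|Y_j|^2=|X|^2+v$, $\mathbb EY_j^2=X^2+\tilde v$, and
$$\mathbb E|Y_j|^4=|X|^4+4v|X|^2+2\operatorname{Re}(\overline{\tilde v}X^2)+2v^2+|\tilde v|^2 .$$
All terms are integrable in $x$, since $|\tilde v|\le v\in L^1\cap L^\infty$. Each summand therefore has conditional mean $\int|X|^p=S_pf((1-\tau_j)\lambda)$, and the law of large numbers applies.

Averaging over $\tau$ multiplies the coefficient of $\lambda^{mp+N}$ in Lemma 2.2 by the known positive number $\mathbb E(1-\tau)^{mp+N}$. So the limits determine the expansions of $S_2f$ and $S_4f$. The proof of Proposition 2.5 uses only those expansions. $\square$

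**Remark 5.2.** This is an identifiability statement. It uses fourth moments of the data, and we claim no gain in sample complexity over the bispectrum.

## 6. Conclusion

The phase discarded by $L^2$ wavelet invariants is determined by a second norm of the same wavelet coefficients. Neither spatial information nor a second scattering layer is needed. For Cauchy wavelets any two exponents work, and two is the minimum.

Several questions remain. The best exponent in Theorem 3.5 lies between $1/3$ and $1$. The exceptional set in Theorem 4.1 may be empty, but our proof does not certify a prescribed value such as the $\xi=3\pi/4$ of [1]. Theorem 4.3 requires all orientations and a nonzero mean. Finally, we have not studied numerical inversion.

## Appendix A. Supporting results: coarse scale expansion

*Proof of Lemma 2.2.* Fix an integer $N\ge p$. Let $W_{\le N}$ be the Taylor polynomial of $e^K-1$ of degree $N$, and put $w_\lambda=r_{W_{\le N}(\lambda z)}$. Taylor's formula with integral remainder and Minkowski's inequality give
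$$\int\psi(\cdot-\lambda y)\,df(y)=c\lambda^m\big(\phi\,(1+w_\lambda)+O_{L^p}(\lambda^{N+1})\big).$$
For all complex $w$,
$$\Big||1+w|^p-\sum_{k+l\le N}\binom qk\binom ql w^k\bar w^l\Big|\le C|w|^{N+1}.$$
This follows from the binomial series for $|w|\le\frac12$, and from $N\ge p$ otherwise.

If $p$ is even, the left side is zero, and each term of the sum at $w=w_\lambda$ is integrable by Hölder's inequality. Otherwise, regularity gives $\mathbb E_p|w_\lambda|^{N+1}=O(\lambda^{N+1})$. In both cases, $\mathbb E_p|1+w_\lambda|^p$ agrees with $\Phi_p(K(\lambda z))$ up to $O(\lambda^{N+1})$. $\square$

*Proof of Lemma 2.3.* We have $K'=K$ exactly when $\Delta=V=0$, and $K'=K(-z)$ exactly when $\Delta=U=0$. Thus $N$ is finite.

The function $|\phi|$ is even, and $r_P(-x)=\overline{r_{P(-z)}(x)}$ for real $P$. Hence
$$\Phi_p(K(-z))=\Phi_p(K).\tag{12}$$

Treat the coefficients of $E,\Delta,U,V$ as indeterminates. The difference
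$$\Phi_p(E+\Delta+U+V)-\Phi_p(E+U+V)$$
equals $p\,a_p(\Delta)$ plus monomials containing a coefficient of $\Delta$ and at least one further factor.

The difference
$$\Phi_p(E+U+V)-\Phi_p(E+U-V)$$
vanishes when $V=0$. By (12), it also vanishes when $U=0$. It therefore equals $2p\,b_p(U,V)$ plus monomials containing a coefficient of $U$, a coefficient of $V$, and at least one further factor.

Now substitute the given series at $\lambda z$. All the additional monomials have order greater than $N$ in $\lambda$, and (4) follows. $\square$

## Appendix B. Supporting results: one exponent

We use the Paley–Wiener theorem for weighted Bergman spaces [16]. Let $\gamma>-1$ and let $\Theta$ be holomorphic on $\operatorname{Re}w>0$. Then $\int|\Theta|^2(\operatorname{Re}w)^\gamma dA<\infty$ if and only if $\Theta$ is the Laplace transform of some $h$ with $\int_0^\infty|h|^2\omega^{-\gamma-1}d\omega<\infty$. For $\gamma=2\alpha-3$, this space consists exactly of the functions $C_\alpha f$ in (8) with real $f\in L^2(\mathbb R)$.

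*Proof of Theorem 3.3.* Let $\mu_s$ be the probability density proportional to $(1-y^2)^{s/2-1}$ on $(-1,1)$. Euler's beta integral gives $C_s\mu_s(w)=(w^2+1)^{-s/2}$.

Choose a real $u\in C_c^\infty$ whose moments of orders $0,1,2$ vanish and whose third moment is $1$. Let $\nu=\delta_0+\epsilon u$, and let $\check\nu$ be its reflection. With $\beta=q\alpha>\frac12$, put
$$g_1=\mu_\beta*\nu*\nu,\qquad g_2=\mu_\beta*\nu*\check\nu .$$
These have the same power spectrum, mass $1$ and mean $0$. Their third moments are $2\epsilon$ and $0$.

We have $g_k=\mu_\beta+\epsilon v_k$, where $v_k$ stays bounded in $C_c^\infty$ for $0<\epsilon\le1$. Then $|C_\beta v_k(w)|\le C(1+|w|)^{-\beta}$, by the first formula in (8) for large $w$ and the second for bounded $w$. Also $|C_\beta\mu_\beta|\ge(1+|w|)^{-\beta}$. So for small $\epsilon$,
$$C_\beta g_k=(w^2+1)^{-\beta/2}(1+h_k),\qquad|h_k|\le\tfrac12 .$$

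Define
$$\Theta_k=(w^2+1)^{-\alpha/2}(1+h_k)^{1/q}.$$
Since $|\Theta_k|\le C|C_\alpha\mu_\alpha|$ and $\mu_\alpha\in L^2$, we have $\Theta_k=C_\alpha f_k$ for some real $f_k\in L^2$. Moreover, $|\Theta_k|^p=|C_\beta g_k|^2$. By (8) and Plancherel, the integral of this function on each vertical line depends only on $|\widehat g_k|$. Thus (9) gives $S_pf_1=S_pf_2$.

It remains to prove compact support and inequivalence. For large $|w|$,
$$w^\alpha\Theta_k(w)=\Big(\sum_n\frac{(\beta)_n}{n!}\Big(\int y^ng_k\Big)(-i/w)^n\Big)^{1/q}=\sum_nc_{k,n}(-i/w)^n,$$
where the $c_{k,n}$ are real and grow at most exponentially. Uniqueness of the Laplace transform gives
$$\widehat f_k(\omega)=\sum_n\frac{c_{k,n}}{(\alpha)_n}(-i\omega)^n$$
for $\omega>0$. Conjugation extends this to $\omega<0$. The series is entire of exponential type, so $f_k$ has compact support by the classical Paley–Wiener theorem.

Finally, $c_{k,0}=1$, $c_{k,1}=0$, and $c_{k,3}=\frac{(\beta)_3}{6q}\int y^3g_k$. Both $f_k$ therefore have mass $1$ and mean $0$, and exactly one has zero third moment. Hence $f_1\not\sim f_2$. $\square$

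## Appendix C. Supporting results: stability

*Proof of Theorem 3.5.* Constants depend only on $\alpha,p,p'$. Translate $f$ and $g$ to have mean zero, so that they are supported in $[-1,1]$. On the unit disc, $|F-1|\le e-2$. Hence all coefficients of $K$, and likewise of $K'$, have modulus at most $2$.

Fix a large even $N$, and put $\Lambda=\alpha+N$ and $\eta=e^{-N^2}$. Steps 1–3 prove the following claim.

*Claim.* If $\delta<e^{-CN^3}$, then, after possibly reflecting $g$, the coefficients of $K$ and $K'$ of degree at most $N/2$ differ by at most $2\eta$.

**Step 1: a uniform version of Lemma 2.3.** For $T=\sum_{n=2}^Nt_nz^n$, put $\|T\|=\sum|t_n|$. Let $W$ be the degree $N$ Taylor polynomial of $e^{T(z/\Lambda)}-1$. With $\phi=\psi$, set
$$L(T)=\mathbb E_p|1+r_W|^p .$$
For $n\le N+1$ we have $|r_{z^n}|\le\Lambda^n$. Therefore $|r_W|\le e^{\|T\|}-1$.

Write $|1+r_W|^p=(1+r_W)^q(1+\overline{r_W})^q$ and extend both factors holomorphically in the $t_n$. This extends $L$ to the complex ball $\|T\|<\frac12$, with $|L|\le2^p$. By Cauchy's estimates, its derivatives of order at most three are bounded on $\|T\|\le\frac14$, uniformly in $N$. As in (12), $L(T(-z))=L(T)$.

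Let $\lambda$ be dyadic, with $\rho=\Lambda\lambda\le\frac1{20}$. Truncate the series in (3) at degree $N$, and let a superscript $\rho$ denote the substitution $z\mapsto\rho z$. These polynomials have norm $O(\rho^2)$. Taylor's formula gives
$$S_pf(\lambda)=\|\psi\|_p^pL(K^\rho)+O(\rho^{N+1}),$$
and similarly for $g$. By the symmetry of $L$,
$$L(E^\rho+U^\rho+V^\rho)-L(E^\rho+U^\rho-V^\rho)=\frac12\iint_{[-1,1]^2}d^2L(E^\rho+sU^\rho+tV^\rho)(U^\rho,V^\rho)\,ds\,dt .$$
Combine this with the mean value theorem in the direction $\Delta^\rho$. With $Z=\|\Delta^\rho\|+\|U^\rho\|\|V^\rho\|$, we obtain
$$\big|dL(0)\Delta^\rho+2\,d^2L(0)(U^\rho,V^\rho)\big|\le C(\delta+\rho^{N+1}+\rho Z).\tag{13}$$

Put $A_\ell=dL(0)z^\ell$ and $B_{j,n}=d^2L(0)(z^j,z^n)$, with primes for the exponent $p'$. All are bounded by $C$. For $\ell\le N$ and $j+n\le N$,
$$A_\ell=p\,a_p[\ell]/\Lambda^\ell,\qquad B_{j,n}=p\,b_p[j,n]/\Lambda^{j+n}.$$

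For even $\ell$, (5) gives $|a_p[\ell]|\ge c^\ell\ell!$, and we have $\ell!/\Lambda^\ell\ge e^{-\Lambda}$. By (7), the ratios (6) for $p$ and $p'$ differ by at least $c/J(\alpha)\ge c/J(1)\geq c2^{-N}$. Hence there is $C_0\geq1$ such that
$$|A_\ell|\ge e^{-C_0N},\qquad|A_{j+n}B'_{j,n}-A'_{j+n}B_{j,n}|\ge e^{-C_0N}\tag{14}$$
for even $2\le\ell\le N$ and odd $j,n\ge3$ with $j+n\le N$.

**Step 2: choice of scale.** Suppose the conclusion of the claim fails. Then either $\Delta$ has a coefficient of degree at most $N/2$ and modulus greater than $\eta$, or both $U$ and $V$ do. In either case $Z\ge\eta^2\rho^N$.

Write $\Delta_\ell,U_j,V_n$ for scalar coefficients, and consider the four families
$$\{|\Delta_\ell|\rho^\ell\},\quad\{|U_j|\rho^j\},\quad\{|V_n|\rho^n\},\quad\{|\Delta_\ell|\rho^\ell\}\cup\{|U_jV_n|\rho^{j+n}\}.$$
For each nonzero family, the logarithm of its maximum is convex and piecewise linear in $\log\rho$, with at most $2N$ corners.

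Put $\Omega=e^{2C_0N}$. Suppose $\log\rho$ is farther than $\log\Omega$ from every corner. Then the largest member of each family remains largest at $\Omega\rho$ and at $\rho/\Omega$. So it is at least $\Omega$ times every member of a different degree.

This requirement excludes only $O(N^2)$ dyadic scales. We can therefore satisfy it with
$$e^{-CN^2}\le\rho\le\eta^2/\Omega .$$
In particular, $\rho^{N+1}\le Z/\Omega$.

**Step 3: comparison of the exponents.** Let $X$ be the coefficient of $\Delta^\rho$ of largest modulus, and let $\ell$ be its degree. Let $Y$ be the product of the corresponding coefficients of $U^\rho$ and $V^\rho$, of degrees $j$ and $n$. For large $N$ we have $Z\le2(|X|+|Y|)$. Dropping the other terms from (13) gives, for both exponents,
$$|A_\ell X+2B_{j,n}Y|\le C(\delta+NZ/\Omega).\tag{15}$$

By Step 2, one of three cases holds.

- If $|Y|\le|X|/\Omega$, drop $Y$ from (15) and use the first bound in (14).
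- If $\ell=j+n$, use Cramer's rule and the second bound in (14).
- If $|X|\le|Y|/\Omega$, then $4\rho^{j+n}\ge|Y|\ge Z/4\ge\Omega\rho^{N+1}/4$, which forces $j+n\le N$. Replace $A_\ell$ by $A_{j+n}$ in (15), at cost $O(Z/\Omega)$, and use Cramer's rule again.

Each case yields $e^{-C_0N}Z\le C(\delta+NZ/\Omega)$. For large $N$ the last term can be absorbed, so
$$\delta\ge c\,e^{-C_0N}\eta^2\rho^N\ge e^{-CN^3}.$$
This proves the claim.

**Step 4: Wasserstein distance.** Assume $\delta<e^{-CN^3}$, and truncate $K,K'$ at degree $N/2$. On $|z|=\frac12$ the truncations are bounded by $1$ and differ by at most $\eta$. Apply Cauchy's estimates to their exponentials. The moments of $f$ and $g$ up to order $N/2$ then differ by at most $3\cdot2^NN!\,\eta$.

By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ vanishing at zero is within $C/N$ of a polynomial of degree $N/2$. That polynomial is uniformly bounded on $[-1,1]$, so its coefficients have absolute sum at most $C^N$. Hence
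$$W_1(f,g)\le C/N+C^NN!\,\eta\le C'/N .$$
Taking $N$ to be a small multiple of $(\log\frac1\delta)^{1/3}$ proves the estimate for small $\delta$. The remaining values of $\delta$ are covered by $d(f,g)\le1$.

**Lower bound.** Let $f$ be uniform on $[-\frac12,\frac12]$, and let $g$ be its $k$-point Gauss quadrature. Their moments agree through order $2k-1$. For $\lambda\le1$, Taylor's formula gives
$$\Big\|\int\psi(\cdot-\lambda y)\,d(f-g)(y)\Big\|_p\le2\cdot4^{-k}\frac{(\alpha)_{2k}}{(2k)!}\|\psi\|_p .$$
The same holds for $p'$, so we may take $\delta=C2^{-k}$. On the other hand, every probability measure with $k$ atoms is at $W_1$ distance at least $1/(4k)$ from $f$. Thus $d(f,g)\ge c/\log\frac1\delta$. $\square$

## Appendix D. Supporting results: Morlet wavelets

This appendix proves the three assertions used in Theorem 4.1.

**Regularity.** Let $G(x)=e^{-x^2/2}$ and $\epsilon=e^{-\xi^2/2}$. We have $G^{(m)}=(-1)^mG\prod_{k=1}^m(x-x_k)$, where the Hermite zeros $x_k$ are real. Also $G(x)e^{i\xi x}=\epsilon\,G(x-i\xi)$. Hence $\phi=\psi^{(m)}=(i\xi)^me^{i\xi x}\chi$, where
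$$\chi(x)=G(x)\prod_k\Big(1+\frac{i(x-x_k)}\xi\Big)\cdot\Big(1-\epsilon e^{-i\xi x}\prod_k\frac{x-x_k}{x-x_k-i\xi}\Big).\tag{16}$$
In particular, $|\chi|\ge(1-\epsilon)G$. Multiplying out (16) shows that each derivative of $\chi$ is bounded by a polynomial times $G$. So $\phi$ and $\chi$ are regular for every exponent.

These bounds are uniform for $\xi\ge1$, and each derivative of $\chi$ tends pointwise to that of $G$ as $\xi\to\infty$. Let superscripts indicate the function used in (2). By dominated convergence, $a_p^\chi\to a_p^G$ and $b_p^\chi\to b_p^G$ on fixed polynomials.

**Analyticity.** Substitute $x=y/\xi$ in the integrals (2), so that $e^{-i\xi x}$ becomes $e^{-iy}$. Let $\xi$ range over a small complex disc around a point $\xi_0>0$. Uniformly in real $y$:

- the factors $1+i(y-\xi x_k)/\xi^2$ avoid $(-\infty,0]$ and are bounded away from zero;
- the last factor of (16) stays in a compact subset of the right half-plane;
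- $\operatorname{Re}\xi^{-2}$ is bounded below by a positive constant.

The same holds for the factors of $\bar\chi$, obtained by replacing $i$ with $-i$. Taking principal $q$-th powers of these factors extends $|\chi|^p$ holomorphically in $\xi$. The ratios $r_P$ and their conjugates extend as well, with polynomial bounds in $y$. All integrands are dominated by a polynomial times a fixed Gaussian. Thus $a_p[N]$ and $b_p[j,n]$ are analytic near $\xi_0$.

**Asymptotics.** We use (2) for complex polynomials, on which the forms are real linear in each argument. Since $r_P^\phi=r^\chi_{P(z+i\xi)}$, we have $a_p[N]=a_p^\chi((z+i\xi)^N)$. This gives the first limit in (10).

Directly from (2), $b_p^\chi(P,i)=0$. Since $r_{zP}=r_P'+r_Pr_z$, we also have
$$b_p^\chi(P,z)=\|\chi\|_p^{-p}\operatorname{Re}\int(r_P|\chi|^p)'\,dx=0 .$$
For odd $j$, the constant and linear terms of $(z+i\xi)^j$ are real multiples of $i$ and $z$. They therefore contribute nothing. The next term is $\binom j2i^{j-3}\xi^{j-2}\,iz^2$. Consequently,
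$$b_p[j,n]=\binom j2\binom n2i^{j+n-6}\xi^{j+n-4}\big(b_p^G(iz^2,iz^2)+o(1)\big).$$

For $G$ we have $r_{z^2}=x^2-1$, $r_{z^4}=x^4-6x^2+3$, and $\mathbb E_px^2=1/p$. Therefore
$$b_p^G(iz^2,iz^2)=\mathbb E_p\big[(x^2-1)^2-(x^4-6x^2+3)\big]=\frac4p-2 .$$
This gives the second limit in (10). $\square$

## References

[1] M. Hirn and A. Little. Wavelet invariants for statistically robust multi-reference alignment. arXiv:1909.11062.

[2] R. Beinert and G. Plonka. Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. *J. Fourier Anal. Appl.* 21, 2015.

[3] S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.* 65, 2012.

[4] M. Hirn, S. Mallat and N. Poilvert. Wavelet scattering regression of quantum chemical energies. *Multiscale Model. Simul.* 15, 2017.

[5] J. Bruna and S. Mallat. Multiscale sparse microcanonical models. *Math. Stat. Learn.* 1, 2018.

[6] A. Chua, M. Hirn and A. Little. On generalizations of the nonwindowed scattering transform. arXiv:2209.05038.

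[7] M. Getter and S. I. Trapasso. On Mallat's conjecture for path continuity in nonwindowed wavelet scattering. arXiv:2612.01627.

[8] S. Mallat and I. Waldspurger. Phase retrieval for the Cauchy wavelet transform. arXiv:1404.1183.

[9] R. Alaifari, I. Daubechies, P. Grohs and G. Thakur. Reconstructing real-valued functions from unsigned coefficients with respect to wavelet and other frames. arXiv:1601.07579.

[10] H. Führ. Phase retrieval for wavelet transforms in arbitrary dimensions. arXiv:2612.03844.

[11] M. Hirn and A. Little. Unbiasing procedures for scale-invariant multi-reference alignment. arXiv:2107.01274.

[12] L. Yin, A. Little and M. Hirn. Bispectrum unbiasing for dilation-invariant multi-reference alignment. arXiv:2402.14276.

[13] J. I. Yellott and G. J. Iverson. Uniqueness properties of higher-order autocorrelation functions. *J. Opt. Soc. Amer. A* 9, 1992.

[14] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.

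[15] A. Conca, D. Edidin, M. Hering and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.* 38, 2015.

[16] P. Duren, E. A. Gallardo-Gutiérrez and A. Montes-Rodríguez. A Paley–Wiener theorem for Bergman spaces with application to invariant subspaces. *Bull. Lond. Math. Soc.* 39, 2007.
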